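# The Price of Acknowledgement-Only Feedback in Restless Bandits with Imperfect Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a restless bandit with $N$ independent, positively correlated two-state Markov arms, of which $M$ are played in each slot. A detector reports a good arm as bad with probability $\epsilon$, and a bad arm as good with probability $\delta$. A reward and an acknowledgement arrive only when a good arm is reported as good. The standard formulation updates beliefs from acknowledgements alone, so $\delta$ plays no part in it. We determine how far its optimal value can be improved by a player who also keeps the detector's reports. For homogeneous systems, the largest improvement is a factor $1+\Theta\big(\delta\sqrt\epsilon/(1-\epsilon)\big)$, with absolute constants, for all $\epsilon$ and $\delta$. Explicit examples give the lower bound. The upper bound is independent of $N$, $M$, the discount factor and the transition probabilities. It extends to systems with boundedly many arm types, and to systems with $O(M)$ good arms on average. As a consequence, relative to perfect observation, false alarms cost a worst-case fraction $\Theta(\sqrt\epsilon)$ of the reward.

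## 1 Introduction

In a multi-armed bandit, each choice of arm brings both reward and information. When unplayed arms are frozen, an index policy is optimal (Gittins, 1979). In the restless bandit of Whittle (1988), all arms keep evolving, and computing an optimal policy is PSPACE-hard in general (Papadimitriou and Tsitsiklis, 1999). Two-state Markov arms that are observed only when played form one of its most studied special cases. Liu and Zhao (2010) obtained their Whittle index under perfect observation.

Liu, Weber and Zhang (2021) treat this model with a detector that has false-alarm probability $\epsilon$ and miss probability $\delta$. They give an approximate index algorithm that is numerically close to optimal, and prove the myopic policy optimal for homogeneous, positively correlated arms under a bound on $\epsilon$. Their belief update uses only the presence or absence of an acknowledgement (ACK). This convention keeps a transmitter and its receiver on the same channel without a control link (Chen, Zhao and Swami, 2008; Zhao and Krishnamachari, 2008).

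The convention discards information. A good report without an ACK proves that the arm is bad, whereas a bad report may be a false alarm. For example, take three identical arms, two plays per slot and two slots. If both first plays fail, one of the two arms must be reused, and the reports can say which. So even where the ACK-only problem is solved exactly, its optimum can be beaten.

In this paper, we find by how much. Let $V_0$ be the ACK-only optimum and $V_\delta$ the optimum when the reports are kept. We prove that

$$
\sup_{\text{homogeneous systems}}\frac{V_\delta}{V_0}=1+\Theta(\eta),\qquad \eta=\frac{\delta\sqrt\epsilon}{1-\epsilon}. \tag{1}
$$

For arbitrary positively correlated arms of $d$ distinct types, with stationary probabilities $\pi_n$ of being good, we prove

$$
\frac{V_\delta}{V_0}\le 65(1+\eta)
\qquad\text{and}\qquad
\frac{V_\delta}{V_0}\le 1+C\eta\,\min\Big\{d,\ 1+\frac1M\sum_n\pi_n\Big\},
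$$

where $C$ is an absolute constant. These bounds concern the exact optimal values under the hard constraint of $M$ plays per slot. They use neither indexability nor any description of the optimal policy. A detector that is no worse than guessing has $\delta\le1-\epsilon$, and then $\eta\le\sqrt\epsilon$.

Earlier analyses, from Liu, Zhao and Krishnamachari (2010) to the indexability study of Niño-Mora (2026), work within the ACK-only formulation. We know of no previous estimate of its cost that is uniform over systems. Blackwell's (1953) comparison of experiments gives only $V_\delta\ge V_0$. A perturbation argument in the style of Kearns and Singh (2002) gives $V_\delta\le e^{\delta\epsilon/(1-\beta)}V_0$, which becomes vacuous as the discount factor $\beta$ tends to 1. Our Lemma 2 adapts an idea of Guha and Munagala (2007) and Guha, Munagala and Shi (2010), who round decoupled single-arm policies at a constant-factor loss under perfect observation. Such rounding cannot give a ratio tending to 1. For that, we differentiate the optimal value with respect to the amount of feedback, and compare a revealed state with a few further plays of the same arm.

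Sec. 2 gives the model and the upper bounds for general systems. Sec. 3 proves the upper bound in (1), and Sec. 4 constructs the matching examples. Sec. 5 concludes.

## 2 Main Results

Consider $N$ independent arms. The state $S_n(t)\in\{0\text{ (bad)},1\text{ (good)}\}$ of arm $n$ is a Markov chain with $0<p^{(n)}_{01}<p^{(n)}_{11}<1$. It starts in its stationary distribution and is unaffected by the player. In each slot, the player plays $M<N$ arms. Given the states, each play independently has one of three outcomes, where $0<\epsilon<1$ and $0\le\delta\le1$.

| Outcome | Good arm | Bad arm |
|---|---|---|
| ACK, with reward $B_n>0$ | $1-\epsilon$ | $0$ |
| Collision (reported good, no ACK) | $0$ | $\delta$ |
| Silence (reported bad) | $\epsilon$ | $1-\delta$ |

Reward in slot $t$ has weight $\beta^{t-1}$, with $0<\beta<1$. Let $V_\delta$ be the maximum expected total discounted reward. Merging collision and silence gives the same feedback as setting $\delta=0$. Hence $V_0$ is the optimal value in Liu, Weber and Zhang (2021), whatever the true $\delta$.

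Two arms have the same *type* if they have the same $(p_{01},p_{11},B)$. A system is *homogeneous* if it has one type. We allow randomization and playing fewer than $M$ arms, since neither changes the optimal values. The notation $\lesssim$ hides only absolute constants.

### 2.1 System Model and Belief Vector

We drop the index $n$ when discussing one arm, and write

$$
q=1-\epsilon,\quad \chi=\frac{\sqrt\epsilon}{q},\quad p=p_{11},\quad b=1-p,\quad \rho=p-p_{01},\quad \pi=\frac{p_{01}}{1-\rho},\quad L=\frac1{1-\beta p}.
$$

Then $\eta=\delta\chi$, $b=(1-\rho)(1-\pi)$ and $bL\le1$.

For the upper bounds, we use a more informative model. After each play without an ACK, the state of that arm is revealed with probability $\theta$, independently of everything else. Let $U(\theta)$ be the optimal value. Treating a revealed 0 as a collision and a revealed 1 as silence shows that

$$
U(0)=V_0,\qquad V_\delta\le U(\delta).
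$$

We work in this model until Sec. 4. Call an ACK or a revealed 1 a *confirmation*. A played good arm gives one with probability $q_\theta=q+\epsilon\theta$.

Let $\mathcal F_t$ be the player's history through slot $t$, and let $I_t$ indicate that the arm is played in slot $t$. Put $\omega_t=\Pr(S_t=1\mid\mathcal F_{t-1})$ and $x_t=\Pr(S_t=1\mid\mathcal F_t)$. Then $\omega_1=\pi$ and $\omega_{t+1}=\mathcal T(x_t)$, where $\mathcal T(x)=\pi+\rho(x-\pi)$. An unplayed arm has $x_t=\omega_t$. For a played arm,

$$
x_t=\begin{cases}
1&\text{with probability }q_\theta\omega_t,\\
0&\text{with probability }\theta(1-\omega_t),\\
\phi(\omega_t)=\dfrac{\epsilon\omega_t}{1-q\omega_t}&\text{otherwise.}
\end{cases}\tag{2}
$$

Given $\mathcal F_t$, the trajectories of the arms are independent. For a process $f$, write $\langle f\rangle=(1-\beta)\sum_{t\ge1}\beta^{t-1}\mathbb E f_t$.

### 2.2 Arm Decoupling and a Constant-Factor Bound

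Let $K_t=1$ if the arm is good in slot $t$ and has given a confirmation during its current uninterrupted good period, up to and including slot $t$. We then call the arm *confirmed*. Otherwise let $K_t=0$. Put $K_0=0$ and $K_t^-=K_{t-1}S_t$.

**Lemma 1.** *Under any policy, $\kappa_t=\mathbb EK_t$ satisfies*

$$
\kappa_t=p\kappa_{t-1}+q_\theta\mathbb E[I_t(S_t-K_t^-)],\qquad \mathbb E(x_t-\pi)^2\le(1-\pi)\kappa_t. \tag{3}
$$

*Moreover, $\langle I(S-K^-)\rangle\le\pi\langle I\rangle$ and*

$$
\langle K\rangle\le\min\Big\{\pi,\ q_\theta\pi L\langle I\rangle,\ \frac{q_\theta\pi L}{1-\pi}\langle I(1-S)\rangle\Big\}. \tag{4}
$$

*Proof.* The recursion follows from the definition. It gives $\langle K\rangle=q_\theta L\langle I(S-K^-)\rangle$.

Let $y$ be the conditional probability that the arm is good but not confirmed, and $z$ the conditional probability that it is bad. We claim that $(1-\pi)y-\pi z\le0$ before and after every observation. Initially this quantity is zero. After a transition, $y'=py+p_{01}z$ and $z'\ge by+(1-p_{01})z$, so

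$$
(1-\pi)y'-\pi z'\le\rho\,[(1-\pi)y-\pi z].
$$

An observation either sets $y=0$ or multiplies $y/z$ by $\epsilon$. This proves the claim. Thus $y\le\pi$ and $y\le\pi z/(1-\pi)$. Together with $K_t\le S_t$, these give the bounds on discounted averages.

The claim also gives $x_t-\pi\le(1-\pi)\mathbb E[K_t\mid\mathcal F_t]$. Since $\mathbb Ex_t=\pi$,

$$
\mathbb E(x_t-\pi)^2\le(1-\pi)\mathbb E(x_t-\pi)^++\pi\mathbb E(x_t-\pi)^-=\mathbb E(x_t-\pi)^+\le(1-\pi)\kappa_t.\qquad\square
$$

The next lemma shows that an ACK-only player can turn confirmed arms into reward at a constant-factor loss.

**Lemma 2.** *Suppose that $s_n\in[0,1]$, $0\le y_n\le\pi_n\min\{1,qL_ns_n\}$, $\sum_ns_n\le M$ and $\sum_ny_n\le M$. Then*

$$
(1-\beta)V_0\ge\frac q{64}\sum_nB_ny_n.
$$

*Proof.* For each arm, put $\lambda=y/(6q\pi L)\le s/6$ and $\ell=\lceil L/2\rceil$. Generate detector reports for all arms and slots, whether played or not. Mark the arm in each slot independently with probability $\lambda$. A *hit* is a marked slot in which the arm is good and reported good. The arm is *eligible* in marked slots and in the $\ell-1$ slots after each hit.

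The policy lists the arms that are marked, or are eligible because of a hit it has observed. It plays the whole list if the list has at most $M$ arms, and otherwise plays nothing.

The expected number of eligible arms in a slot is at most $\sum_n(s_n/6+y_n/12)\le M/4$. Fix an arm and slots $t\le r<t+\ell$. By Markov's inequality, with probability at least $1/2$ there are fewer than $M$ other eligible arms in each of these slots. This event is independent of the fixed arm.

Now consider the event that the arm has a hit at $t$, stays good through $r$, has no hit in $(t,r]$, and is reported good at $r$. Since $\lambda\le1/6$ and $q\lambda(\ell-1)\le1/12$, its probability is at least $\frac34\lambda q^2\pi p^{r-t}$. For fixed $r$, these events are disjoint over $t$.

When both events occur, the arm earns $B$ in slot $r$. Finally, $(\beta p)^{\ell-1}\ge1/2$, so $\sum_{j<\ell}(\beta p)^j\ge L/4$. The arm therefore contributes at least $\frac12\cdot\frac34\lambda q^2\pi\cdot BL/4=qBy/64$ to $(1-\beta)V_0$. $\square$

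**Theorem 1.** *Every system satisfies $U(\theta)\le65(q_\theta/q)V_0$. In particular, $V_\delta\le65(1+\eta)V_0$.*

*Proof.* For any policy, take $s_n=\langle I_n\rangle$ and $y_n=(q/q_\theta)\langle I_nK_n^-\rangle$. By (4), Lemma 2 applies. By Lemma 1, the policy's reward, multiplied by $1-\beta$, is

$$
q\sum_nB_n\langle I_nS_n\rangle\le q\sum_nB_n\pi_ns_n+q_\theta\sum_nB_ny_n.
$$

Always playing the $M$ arms with largest $B_n\pi_n$ shows that the first term is at most $(1-\beta)V_0$. The second is at most $64(q_\theta/q)(1-\beta)V_0$. Lastly, $q_\delta/q\le1+\eta$. $\square$

### 2.3 The Marginal Value of Feedback

Let $U_T(\theta)$ be the optimal value over $T$ slots. It is a maximum of finitely many polynomials in $\theta$. At all but finitely many points, its derivative exists and equals the derivative of the reward of any policy that is optimal there. Fix such a $\theta\in(0,1)$ and a deterministic policy that is optimal from every history. Set $I_t=0$ for $t>T$.

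Fix an arm $n$. Let $h_t(x)$ be the optimal reward in slots $t+1,\dots,T$, discounted to time 1, when this arm's posterior after slot $t$ is replaced by $x$. The other arms keep their actual posteriors, and the random function $h_t$ depends only on those. For $t\ge T$, we have $h_t=0$. Define

$$
D_t=h_t(1)-h_t(0),\qquad \Delta_t(u,v)=(u+v)\Big[h_t\Big(\frac u{u+v}\Big)-h_t(0)\Big],\qquad a_t=\frac{1-\omega_t}{\omega_t}.
$$

Give each pair (arm, slot) its own revelation probability. The fixed policy's reward is affine in each of them, and by (2) the slope is

$$
\mathbb E\big[I_t\big(\epsilon\omega_th_t(1)+(1-\omega_t)h_t(0)-(1-q\omega_t)h_t(\phi(\omega_t))\big)\big].
$$

Given $\mathcal F_{t-1}$, the state $S_t$ has mean $\omega_t$ and is independent of $h_t$. Hence

$$
U_T'(\theta)=\sum_n\mathbb E\sum_tI_tS_t\big[\epsilon D_t-\Delta_t(\epsilon,a_t)\big]. \tag{5}
$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the states of arm $n$ through slot $t$. The other arms have the same conditional law given $\mathcal G_t$ as given $\mathcal F_t$. Let $R_t$ and $R'_t$ be the discounted rewards in slot $t$ from arm $n$ and from the other arms. Put

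$$
P_t=h_t(0)-\mathbb E[R'_{t+1}+h_{t+1}(0)\mid\mathcal G_t].
$$

This is the opportunity cost of the policy's next action, measured as if arm $n$ were bad.

**Lemma 3.** *The function $h_t$ is convex and nondecreasing. For $u,v\ge0$ with $u+v>0$,*

$$
\Delta_t(u,v)\ge-(u+v)P_t+\mathbb E\big[qpuI_{t+1}D_{t+1}+\Delta_{t+1}(\epsilon^{I_{t+1}}pu,\ v+bu)\ \big|\ \mathcal G_t\big]. \tag{6}
$$

*In particular, $D_t$, $\Delta_t$ and $P_t$ are nonnegative.*

*Proof.* Each policy's reward is affine in $x$, which gives convexity (Smallwood and Sondik, 1973). The map $\mathcal T$ and the immediate reward are increasing, and the distribution (2) is stochastically increasing in $\omega_t$. Monotonicity follows by backward induction.

From posterior $u/(u+v)$, take the fixed policy's next action and then act optimally. Drop the next reward of arm $n$. By monotonicity, we may lower its next prior to $pu/(u+v)$. By convexity, we may ignore a revelation on this arm. If the arm is played, an ACK has mass $qpu$, and the good and bad masses without an ACK are $\epsilon pu$ and $v+bu$. If it is not played, the masses are $pu$ and $v+bu$. This gives (6), and $u=0$ gives $P_t\ge0$. $\square$

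The opportunity costs incurred while an arm is good are covered by that arm's own reward.

**Lemma 4.** $\mathbb E\sum_tS_tP_t\le\mathbb E\sum_tR_t$.

*Proof.* Put

$$
Y_t=\mathbb E\Big[\sum_{s>t}(R_s+R_s')\ \Big|\ \mathcal G_t\Big]-h_t(0).
$$

This is a function of the history and $S_t$. If $S_t=0$, then $Y_t\le0$, because $h_t(0)$ is an optimal value. Also $\mathbb E[Y_t\mid\mathcal F_t]=h_t(x_t)-h_t(0)\ge0$, so $Y_t\ge0$ if $S_t=1$. Thus $S_tY_t=Y_t^+$.

By definition, $P_t=\mathbb E[R_{t+1}+Y_{t+1}\mid\mathcal G_t]-Y_t$. Multiplying by $S_t$ gives

$$
S_tP_t\le\mathbb E[R_{t+1}+Y_{t+1}^+\mid\mathcal G_t]-Y_t^+.
$$

Take expectations and sum, using $Y_T=0$. $\square$

We now come to the main estimate. A player who suspects a false alarm can copy the actions that the optimal policy takes when the arm is good, for $k$ further plays of that arm. The false alarm then goes undetected with probability about $\epsilon^k$. We choose $k$ according to the odds $a_t$. Lemma 4 pays for the copying, and the variance of the belief pays for the undetected part.

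Let $\mathcal H$ be generated by the complete state trajectories of the other arms.

**Lemma 5.** *There are $\mathcal G_t$-measurable weights $c_t\ge0$ such that the term of arm $n$ in (5) is at most*

$$
4\chi\,\mathbb E\sum_tR_t+Z_n,\qquad\text{where } Z_n=\mathbb E\sum_tc_tD_t. \tag{7}
$$

*The weights satisfy*

$$
L\langle c\rangle\le22\chi\langle K\rangle,\qquad \sum_{t\le r}p^{r-t}\,\mathbb E[c_t\mid\mathcal H]\le22\chi\pi\quad\text{for every }r. \tag{8}
$$

*Proof.* Let $k_t$ be the least integer $k\ge0$ with $\epsilon^{k+1}\le a_t^2$. For $s\ge t$, put $j(t,s)=I_{t+1}+\dots+I_s$ and

$$
u_{t,s}=\epsilon^{j(t,s)+1}p^{s-t},\qquad v_{t,s}=a_t+b\sum_{r=t}^{s-1}u_{t,r},
$$

$$
z_{t,s}=I_tK_t^-\,p^{s-t}\,S_{t+1}\cdots S_s\,\mathbf 1\{j(t,s)<k_t\},\qquad X_s=\sum_{t\le s}z_{t,s}u_{t,s},
$$

with $X_0=0$. These variables are $\mathcal G_s$-measurable. Also, $z_{t,s}$ is nonincreasing in $s$, and $z_{t,t}\le I_tS_t$.

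Apply (6) at time $s$ to $(u_{t,s},v_{t,s})$, multiply by $z_{t,s}$, and sum over $s\ge t$. Since $\Delta\ge0$, we obtain

$$
\mathbb E[I_tS_t\Delta_t(\epsilon,a_t)]\ge\mathbb E\sum_{s\ge t}z_{t,s}\big[qpu_{t,s}I_{s+1}D_{s+1}-(u_{t,s}+v_{t,s})P_s\big]. \tag{9}
$$

For fixed $s$, different plays $t\le s$ have different values of $j(t,s)$. Moreover, $z_{t,s}>0$ implies $K_s=1$ and $a_t<\epsilon^{(j(t,s)+1)/2}$. Summing geometric series gives

$$
X_s\le\frac\epsilon qK_s,\qquad \sum_tz_{t,s}a_t\le\frac{\sqrt\epsilon}{1-\sqrt\epsilon}\le2\chi.
$$

Since $z_{t,s}\le p^{s-r}z_{t,r}$ for $t\le r\le s$, we also have

$$
b\sum_t\sum_{r=t}^{s-1}z_{t,s}u_{t,r}\le b\sum_{r<s}p^{s-r}X_r\le\frac\epsilon q.
$$

So when (9) is summed over $t$, the total weight on $P_s$ is at most $4\chi S_s$. In addition,

$$
\mathbb E[pX_{s-1}I_sD_s]=\mathbb E[S_sX_{s-1}I_sD_s],
$$

because $X_{s-1}>0$ forces $S_{s-1}=1$, and $S_s$ is independent of $D_s$ given $\mathcal G_{s-1}$. Lemma 4 now gives (7) with

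$$
c_s=I_sS_s(\epsilon-qX_{s-1})\ge0.
$$

To prove (8), note that

$$
X_s+e_s=p^2S_s(1-qI_s)X_{s-1}+\epsilon I_sK_s^-,
$$

where $e_s$ collects the terms removed because $j(t,s)$ first reaches $k_t$ at time $s$. This includes $t=s$ when $k_s=0$. Each play $t$ is removed at most once, and then contributes at most $I_tS_t\,p^{s-t}\min\{\epsilon,a_t^2\}$. Since $p^2(1-qI_s)+qI_s\ge p^2$,

$$
c_s\le\epsilon I_s(S_s-K_s^-)+(X_s-p^2S_sX_{s-1})+e_s. \tag{10}
$$

From here on, take expectations conditionally on $\mathcal H$. Arm $n$ is still a stationary chain played by a randomized policy, with the same beliefs, so Lemma 1 applies. Put

$$
\Phi_r=\kappa_r+b\sum_{t<r}p^{r-1-t}\kappa_t\le2\pi.
$$

We use the following identity, valid when $f_0=0$:

$$
\sum_{t\le r}p^{r-t}(f_t-\lambda f_{t-1})=f_r+(p-\lambda)\sum_{t<r}p^{r-1-t}f_t. \tag{11}
$$

Multiply (10) by $p^{r-s}$, take expectations and sum over $s\le r$. By (3), the first term contributes $\epsilon\kappa_r/q_\theta\le\chi\Phi_r$. For the second term, use (11) with $f_t=\mathbb EX_t$ and $\lambda=p^3$. Since $p-p^3\le2b$, it contributes at most $2\chi\Phi_r$.

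For the third term, conditioning only on whether an ACK arrives gives

$$
\operatorname{Var}(x_t\mid\mathcal F_{t-1})\ge I_t\frac{q\omega_t(1-\omega_t)^2}{1-q\omega_t}=I_t\,q\omega_t\frac{a_t^2}{(1+a_t)(\epsilon+a_t)}.
$$

Checking $a\le\sqrt\epsilon$ and $a\ge\sqrt\epsilon$ separately shows that

$$
\min\{\epsilon,a^2\}\le\frac{4\sqrt\epsilon\,a^2}{(1+a)(\epsilon+a)}.
$$

Hence, with $f_t=\mathbb E(x_t-\pi)^2$ and $f_0=0$,

$$
\mathbb E\big[I_tS_t\min\{\epsilon,a_t^2\}\big]\le4\chi\,\mathbb E\operatorname{Var}(x_t\mid\mathcal F_{t-1})=4\chi(f_t-\rho^2f_{t-1}).
$$

By (3), $(p-\rho^2)f_t\le2(1-\rho)(1-\pi)\kappa_t=2b\kappa_t$. So by (11), the third term contributes at most $8\chi\Phi_r$.

Altogether, $\sum_{t\le r}p^{r-t}\mathbb E[c_t\mid\mathcal H]\le11\chi\Phi_r$, which gives the second bound in (8). For the first, average over $\mathcal H$, multiply by $(1-\beta)\beta^{r-1}$, sum over $r$, and use $bL\le1$. $\square$

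It remains to bound $D_t$. Given $\mathcal F_t$, define the *simulated run* as follows. An optimal policy for posterior 1 is run on the real other arms, while its calls for arm $n$ are answered by a simulated arm that is always good. Each call leaves one play unused. Let any rule spend these plays, without influencing the simulated run. A call is *missed* unless the rule plays a good arm that the simulated run leaves free.

**Lemma 6.** *For any such rule,*

$$
D_t\le qB\sum_{r>t}\beta^{r-1}p^{r-t}\Pr(\text{a call is missed in slot }r\mid\mathcal F_t)\le qBL\beta^{t-1}. \tag{12}
$$

*Proof.* Let $\tau>t$ be independent of everything else, with $\Pr(\tau>r)=p^{r-t}$. Through slot $\tau$, the simulated run acts as it would for a real arm that first turns bad at $\tau$. Let $A$ be the expectation of the other arms' reward in $(t,\tau]$ plus $h_\tau(0)$, evaluated along this run. Then

$$
h_t(1)\le A+qB\sum_{r>t}\beta^{r-1}p^{r-t}\Pr(\text{a call occurs in slot }r\mid\mathcal F_t).
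$$

A player with posterior 0 can follow the simulated run through $\tau$ and then act optimally, ignoring what the extra rule has seen. By monotonicity this earns at least $A$. Each call in a slot $r<\tau$ that is not missed adds $qB\beta^{r-1}$ in expectation. Subtraction gives (12). $\square$

Dropping $\Delta$ from (5) and using (12) gives $U_T'\le\epsilon U_T/(1-\beta)$. This is the horizon-dependent bound mentioned in Sec. 1. Lemma 5 gives instead

$$
U_T'(\theta)\le4\chi U(\theta)+\sum_nZ_n,\qquad (1-\beta)Z_n\le22\chi\,qB_n\langle K_n\rangle. \tag{13}
$$

**Theorem 2.** *Every system satisfies*

$$
V_\delta-V_0\lesssim\Big(1+\frac1M\sum_n\pi_n\Big)\eta V_0.
$$

*Proof.* If $\eta>1$, Theorem 1 suffices. Otherwise, for $\theta\le\delta$, we have $q_\theta\le2q$ and $U(\theta)\le130V_0$. Put $\Lambda=1+\sum_n\pi_n/M$. By (4), Lemma 2 applies with $s_n=\langle I_n\rangle$ and $y_n=\langle K_n\rangle/(2\Lambda)$. Thus (13) gives $\sum_nZ_n\lesssim\Lambda\chi V_0$ and $U_T'(\theta)\lesssim\Lambda\chi V_0$. Integrate over $[0,\delta]$ and let $T\to\infty$. $\square$

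## 3 The Upper Bound for Homogeneous Systems

Theorem 2 is weak when good arms greatly outnumber plays. But a good arm is then worth less than $qBL$, because another arm of its type can replace it. This section makes that precise.

Consider a type with $\nu$ arms such that $\nu\pi\ge16M$ and $q\pi L\ge16$. Put

$$
\gamma=\sqrt{\frac{1-\pi}{q\pi L}}\le\frac14,\qquad \mu=\frac M{\nu\pi},\qquad \ell=\lceil\gamma L\rceil.
$$

Divide time into blocks of $\ell$ slots, so that block $i$ ends in slot $i\ell$. We have

$$
(\beta p)^{\ell-1}\ge1-\gamma\ge\tfrac34. \tag{14}
$$

Fix a pool of $\nu'=\nu-1$ arms of this type, so that $\nu'\pi\ge8M$. A *spare player* is called in certain slots. At each call, at most $M$ arms are occupied and cannot be used. The spare player starts afresh in each block. At each call it draws a uniform arm from the pool and plays it if it is free. After its first ACK, it adopts that arm for the rest of the block, and plays it whenever called, provided it is free.

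**Lemma 7.** *Suppose that the calls, the occupied sets and the pool's trajectories are jointly independent of the spare player's draws and detector errors. Conditionally on the former, the expected number of missed calls in block $i$ is at most $\ell(18\gamma+w_i)$. Here $w_i\ge0$ depends only on the pool's trajectories, and $\mathbb Ew_i\le48\mu$.*

*Proof.* Let $\nu_1$ count the arms that are good throughout the block, $\nu_0$ those that are bad in its first slot, and $\nu_*$ those with a transition from good to bad inside it. These variables are binomial, with

$$
\tfrac34\nu'\pi\le\mathbb E\nu_1\le\nu'\pi,\qquad \mathbb E\nu_0=\nu'(1-\pi),\qquad \mathbb E\nu_*\le\nu'\pi\gamma.
$$

Chebyshev's inequality gives $\Pr(\nu_1<\nu'\pi/2)\le16/(\nu'\pi)$. If $X$ is binomial with mean at most $A$, then $\mathbb E(X-2A)^+\le\operatorname{Var}(X)/(4A)\le1/4$. Hence

$$
\xi=(\nu_0-2\nu'(1-\pi))^++(\nu_*-2\nu'\pi\gamma)^+
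$$

has mean at most $1/2$.

Suppose that $\nu_1\ge\nu'\pi/2$. Each draw gives an ACK with probability at least $q\pi/4$, so the expected number $\sigma$ of draws is at most $\min\{\ell,4/(q\pi)\}$. Each draw is a miss with probability at most $(\nu_0+\nu_*+M)/\nu'$.

Any given arm is adopted with probability at most $\sigma q/\nu'\le4/(\nu'\pi)$. After adoption, a miss requires the adopted arm to be occupied or counted in $\nu_*$. The expected number of misses is therefore at most

$$
\sigma\frac{\nu_0+\nu_*+M}{\nu'}+4\ell\frac{\nu_*+M}{\nu'\pi}\le\frac{8(1-\pi)}{q\pi}+10\gamma\ell+5\ell\frac{\xi+M}{\nu'\pi}.
$$

The first term on the right equals $8\gamma^2L\le8\gamma\ell$. Take

$$
w_i=\frac{5(\xi+M)}{\nu'\pi}+\mathbf 1\{\nu_1<\nu'\pi/2\}.
$$

Then $\mathbb Ew_i\le24M/(\nu'\pi)\le48\mu$. $\square$

**Theorem 3.** *A system with $d$ arm types satisfies $V_\delta-V_0\lesssim d\,\eta V_0$.*

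*Proof.* As in Theorem 2, we may assume $q_\theta\le2q$. It suffices to show, for each type, that the sum $Z$ of $Z_n$ over its $\nu$ arms satisfies $Z\lesssim\chi V_0$. Let $J$ be the sum of $\langle K_n\rangle$ over these arms. By (4), $J\le\min\{\nu\pi,2q\pi LM\}$.

If $\nu\pi<16M$ or $q\pi L<16$, then $J\le32M$. Apply Lemma 2 with $s_n=\langle I_n\rangle$ and $y_n=\langle K_n\rangle/32$ on this type, and zero elsewhere. With (13), this gives the claim.

Otherwise, Lemma 7 is available. Lemma 2 with $s_n=y_n=M/\nu$ on this type gives $(1-\beta)V_0\ge qBM/64$. So it suffices to prove

$$
(1-\beta)Z\lesssim\chi qBM. \tag{15}
$$

We first bound $J$. Consider a competing policy that runs the optimal policy on simulated independent copies of this type's arms and on the real arms of the other types. Whenever $j$ simulated arms are requested, it calls spare players $1,\dots,j$ on the real pool. Each spare player treats the arms played by its predecessors as occupied.

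The reward from other types and the number of requests have the same law as under the optimal policy. By optimality, the optimal policy's expected discounted number of plays of bad arms of this type is at most that of the missed calls. Lemma 7 and (14) give

$$
\sum_{n\text{ of this type}}\langle I_n(1-S_n)\rangle\lesssim M(\gamma+\mu).
$$

The last bound in (4) now gives $J\lesssim M(\gamma+\mu)/\gamma^2$. Also $J\le\nu\pi=M/\mu$. Therefore

$$
\gamma J\lesssim M\min\{1+\mu/\gamma,\ \gamma/\mu\}\le2M. \tag{16}
$$

Next fix an arm $n$ of this type. In Lemma 6, use a spare player whose pool is the other $\nu-1$ arms. Lemma 7 and (14) give

$$
\begin{aligned}
D_t&\lesssim qB\sum_{i:\,i\ell>t}\ell\beta^{i\ell-1}p^{i\ell-t}\big(\gamma+\mathbb E[w_i\mid\mathcal F_t]\big)\\
&\lesssim qB\gamma L\beta^{t-1}+qB\sum_{i:\,i\ell>t}\ell\beta^{i\ell-1}p^{i\ell-t}\,\mathbb E[w_i\mid\mathcal F_t].
\end{aligned}
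$$

The variable $w_i$ is $\mathcal H$-measurable, so $\mathbb E[w_i\mid\mathcal F_t]=\mathbb E[w_i\mid\mathcal G_t]$. Consequently,

$$
\mathbb E\big[c_t\,\mathbb E[w_i\mid\mathcal F_t]\big]=\mathbb E[c_tw_i]=\mathbb E\big[w_i\,\mathbb E[c_t\mid\mathcal H]\big].
$$

Use both bounds in (8), together with $(1-\beta)\sum_i\ell\beta^{i\ell-1}\le1$. This yields

$$
(1-\beta)Z_n\lesssim\chi qB\big(\gamma\langle K_n\rangle+\pi\mu\big).
$$

Sum over the $\nu$ arms. Since $\nu\pi\mu=M$, inequality (16) gives (15). $\square$

## 4 Tightness for Homogeneous Systems

We return to the original three-outcome feedback. Let $\Gamma(\epsilon,\delta)$ be the supremum of $V_\delta/V_0$ over homogeneous systems and discount factors. All examples below have $M=1$ and $B=1$.

After an ACK in slot 0, a *visit* keeps playing the same arm until the next ACK, or until a stopping rule abandons it. If the visit lasts $\tau$ plays, the rule's *score* is

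$$
\Theta=\mathbb E\sum_{i=1}^{\tau}\beta^i(S_i-\pi).
$$

The expected number of good plays, multiplied by $q$, is the probability that the visit ends in an ACK. Hence $q\Theta\le1-\pi$.

Let $\Theta_0$ be the best score of an ACK-only rule. Such a rule sees the nonincreasing beliefs $\omega_1=p$, $\omega_{i+1}=\mathcal T(\phi(\omega_i))$. It is therefore optimal to make play $i$ exactly when $\omega_i>\pi$.

**Lemma 8.** *For every $N$, and for the score $\Theta$ of any rule that may use collisions,*

$$
(1-\beta)V_0\le\frac{q\pi}{1-q\Theta_0},\qquad \liminf_{N\to\infty}(1-\beta)V_\delta\ge\frac{q\pi}{1-q\Theta}.
$$

*Proof.* A policy that plays arm $A(t)$ in slot $t$ and has value $V$ satisfies

$$
\frac Vq-\frac\pi{1-\beta}=\mathbb E\sum_t\beta^{t-1}\big(S_{A(t)}(t)-\pi\big). \tag{17}
$$

Suppose there are infinitely many arms. Start a visit after every ACK, and play a new arm whenever no visit is in progress. New arms contribute zero to the right side of (17), and the visit following an ACK in slot $t$ contributes $\beta^{t-1}\Theta$. The right side is thus $V\Theta$. The first $N$ slots need at most $N$ arms, which proves the second bound.

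For the first bound, let $g(\omega)$ be the best ACK-only value of $\mathbb E\sum_{i\le\tau}\beta^{i-1}(S_i-\pi)$ when $\omega_1=\omega$, allowing $\tau=0$. Then $\Theta_0=\beta g(p)$. The function $g$ is convex and nonnegative. It vanishes on $[0,\pi]$, because a belief in this interval stays there until an ACK. Hence $g$ is nondecreasing, and

$$
g(\omega)\ge\beta g(\mathcal T(\omega)),\qquad g(\omega)\ge\omega-\pi+\beta(1-q\omega)\,g(\mathcal T(\phi(\omega))).
$$

Under any ACK-only policy, the sum $G_t=\sum_ng(\omega_n(t))$ therefore satisfies

$$
G_t\ge\omega-\pi-q\omega\Theta_0+\beta\,\mathbb E[G_{t+1}\mid\mathcal F_{t-1}],
$$

where $\omega$ is the belief of the played arm. Since $G_1=0$, the right side of (17) is at most $V\Theta_0$. $\square$

**Theorem 4.** *The following lower bounds hold.*

1. *$\Gamma(\epsilon,\delta)\ge\delta/(1-\epsilon)$.*
2. *As $\epsilon\to0$, uniformly in $\delta$, $\Gamma(\epsilon,\delta)\ge1+\big(\tfrac12-O(\sqrt\epsilon)\big)\eta$.*
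3. *For an absolute constant $c>0$ and all $\epsilon,\delta$, $\Gamma(\epsilon,\delta)\ge1+c\eta$.*

*Proof.* We may assume $\delta>0$. In each example we let $N\to\infty$ and then $\beta\to1$. An arm is specified by $b$ and $\pi$, with $p_{01}=\pi b/(1-\pi)$.

*Part 1.* Stay on an arm until a collision, and then move to a new arm. The state of the played arm is a Markov chain. It leaves 1 with probability $b$ and leaves 0 with probability at least $\delta\pi$. The average reward is therefore at least $q\delta\pi/(\delta\pi+b)$. Lemma 1 with $\theta=0$ gives $(1-\beta)V_0\le q\pi(1+q/b)$. Taking $\pi=b^2$ and $b\to0$ gives $\Gamma\ge\delta/q$.

*A bound for Parts 2 and 3.* The time to the next ACK has finite mean, so scores converge as $\beta\to1$, and we compute them at $\beta=1$. Suppose that $\omega_{2m}>\pi$ for an integer $m\ge1$. Modify the optimal ACK-only rule by abandoning the arm at any collision in the first $m$ plays. Let $Q_m$ be the probability of such a collision.

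After the collision, if no ACK intervenes, the $j$th omitted play would be good with probability at most $\mathcal T^j(0)=\pi(1-\rho^j)$. So omitting it cannot lower the score. For $j\le m$, the original rule would make this play with probability at least $(1-p_{01})^{j-1}\ge\rho^m$. Thus $\Theta-\Theta_0\ge Q_m\,m\pi\rho^{2m}$, and Lemma 8 gives

$$
\Gamma\ge\frac{1-q\Theta_0}{1-q\Theta}\ge1+\frac{qQ_m\,m\pi\rho^{2m}}{1-q\Theta_0}. \tag{18}
$$

*Part 2.* For $\epsilon<1/16$, take $m=1$, $b=\sqrt\epsilon$ and $\pi=\sqrt\epsilon(1-4\sqrt\epsilon)$. Then

$$
\omega_2\ge\frac{p^2\epsilon}{p\epsilon+b}\ge\sqrt\epsilon(1-3\sqrt\epsilon)>\pi.
$$

The rule with one play shows that $1-q\Theta_0\le\epsilon+b+\pi\le2\sqrt\epsilon$. Substitute $Q_1=b\delta$ and $\rho=1-O(\sqrt\epsilon)$ in (18).

*Part 3.* If $\delta\ge2q$, Part 1 gives $\Gamma\ge1+\eta/2$. Suppose that $\delta<2q$, and take

$$
m=\lfloor1/q\rfloor,\qquad b=q\sqrt\epsilon/8,\qquad \pi=\sqrt\epsilon/5.
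$$

Then $m\ge1/(2q)$, $mb\le1/8$, $p_{01}\le b/4$, $\epsilon^{m-1}\ge1/e$ and $\rho^{2m}\ge1/2$.

Suppose the arm is played continuously. The probability that it is good at play $2m$ with no earlier ACK is at least $p^{2m}\epsilon^{2m-1}\ge\epsilon/10$. The probability that it turns bad before its first ACK is at most $b/q=\sqrt\epsilon/8$. Hence

$$
\frac{\omega_{2m}}{1-\omega_{2m}}\ge\frac45\sqrt\epsilon>\frac\pi{1-\pi},
$$

so (18) applies. The rule that stops after $2m$ plays gives

$$
1-q\Theta_0\le b/q+\epsilon^{2m}+2mq\pi\le2\sqrt\epsilon.
$$

To bound $Q_m$, consider the event that the arm first turns bad at play $i\le m$, has given no ACK, and stays bad through play $m$. These events are disjoint, and each has probability at least $b(\epsilon p)^{m-1}(1-p_{01})^{m-1}\ge b/4$. Put $k=m-i+1$. Since $k\delta\le2$, a collision follows with probability

$$
1-(1-\delta)^k\ge\frac{k\delta}{1+k\delta}\ge\frac{k\delta}3.
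$$

Summing over $i$ gives $Q_m\ge b\delta m^2/24$. By (18),

$$
\Gamma-1\ge\frac{qb\pi\delta m^3}{96\sqrt\epsilon}\ge\frac{\eta}{30720}.\qquad\square
$$

Theorems 3 and 4 together prove (1).

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $0<\epsilon<1$ and $0\le\delta\le1$,*

$$
1+c\,\frac{\delta\sqrt\epsilon}{1-\epsilon}\le\Gamma(\epsilon,\delta)\le1+C\,\frac{\delta\sqrt\epsilon}{1-\epsilon}.
$$

The case $\delta=1$ compares the ACK-only problem with the perfect-observation problem of Liu and Zhao (2010).

**Corollary 2.** *Let $V^{\mathrm{perf}}$ be the optimal value for the same arms with an error-free detector. The infimum of $V_0/V^{\mathrm{perf}}$ over homogeneous systems is $1-\Theta(\sqrt\epsilon)$ as $\epsilon\to0$, and $\Theta((1-\epsilon)^2)$ as $\epsilon\to1$.*

*Proof.* When $\delta=1$, each outcome identifies the state, and a good play earns $qB$ in expectation. Thus $V_1=qV^{\mathrm{perf}}$, and the infimum equals $q/\Gamma(\epsilon,1)$. Apply Corollary 1. $\square$

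## 5 Conclusion and Future Work

We have determined, up to absolute constants, how far the ACK-only optimum of a homogeneous system can be improved by keeping the detector's reports. In the examples of Sec. 4, no refinement of an ACK-only policy recovers this gain. In the other direction, a control link that shares the reports is never worth more than a fraction $O(\delta\sqrt\epsilon/(1-\epsilon))$ of the reward. For small $\epsilon$, this order is attained when both the length of a good period and the time to find a good arm are about $\epsilon^{-1/2}$. Rechecking a failed arm and abandoning it are then about equally costly.

Three questions remain open. We do not know whether the factor $\min\{d,1+\sum_n\pi_n/M\}$ is needed for heterogeneous systems, although Theorem 1 removes it when $\eta\ge1$. We have not shown that the constant $1/2$ in Theorem 4 is optimal. Finally, our proofs use stationary initial beliefs and monotone value functions, so other initial beliefs and negatively correlated arms need further arguments.
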